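# Mechanism Design from Purchases Alone: Lower Bounds for Item Pricing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mechanism Design, Profit Maximization, Unlimited Supply, Item Pricing, Partial Information, Lower Bounds.

## Abstract

Balcan, Blum, Hartline and Mansour showed that a market of polynomial size suffices to compete with the best pricing of $m$ items in unlimited supply. They also showed that their attribute auctions can be run from purchase decisions alone, without bids. We prove that these two results cannot be combined.

In our model each bidder has top value in $[1,h]$ and receives one menu of bundles, without lotteries. The seller sees only what is bought. A random price that uses no data earns a $1/(1+\ln h)$ fraction of the best item-pricing profit. Fix $h$ and any larger fraction below 1. For unit-demand bidders with arbitrarily correlated values, the market size needed to reach that fraction in two rounds is $2^{\Theta(\sqrt m)}$. For every fixed number $r$ of rounds it is $2^{\Omega(m^{1/(2^r-2)})}$. With unlimited rounds, $2^{o(m^{1/3})}$ gross substitutes bidders do not suffice, and $2^{\Omega(m)}$ general bidders are needed. For unit-demand bidders and unlimited rounds we prove a weaker bound, $m^{\Omega(\log(1/\epsilon))}$ for a $1-\epsilon$ fraction.

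## 1 Introduction

A seller with many customers can learn from some of them how to price for the rest. Balcan, Blum, Hartline and Mansour [1] made this into a general method for building incentive-compatible mechanisms. For $m$ items in unlimited supply and values at most $h$, they obtain a $1-\epsilon$ fraction of the best item-pricing profit from $\tilde O(hm/\epsilon^2)$ unit-demand bidders. For arbitrary valuations, polynomially many bidders suffice.

These mechanisms ask bidders to report their valuations, whereas a store typically sees only what its customers buy. Appendix C of [1] treats this *partial information* setting for attribute auctions. It makes random offers to one group of bidders, estimates the profit of every pricing function from their decisions, and applies the best function to everyone else. The number of bidders needed remains logarithmic in the size of the comparison class.

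We ask whether this extends to item pricing, where it would give a bound polynomial in $m$. Our main contribution is to show that it does not, even for unit-demand bidders and any constant number of rounds of experiments. Let $H=1+\ln h$. A random price chosen without any data earns a $1/H$ fraction of the optimum. We show that until the market is very large, no better fraction can be guaranteed. In the following summary, $h\ge2$ and the target fraction $\alpha\in(1/H,1)$ are fixed.

**Unit-demand bidders, two rounds.** The partial information mechanisms of [1] have two rounds, one to explore and one to sell. For two rounds, $2^{\Theta(\sqrt m)}$ bidders are necessary and sufficient (Theorems 1 and 5). The exponent has the same order whether the goal is to improve slightly on the random price or to be nearly optimal.

**Unit-demand bidders, more rounds.** For every fixed $r\geq 2$, an $r$-round mechanism needs $2^{\Omega(m^{1/(2^r-2)})}$ bidders. A market of polynomial size requires $(1-o(1))\log_2\log_2 m$ rounds (Corollary 2). With unlimited rounds, a $1-\epsilon$ fraction requires $m^{\Omega(\log(1/\epsilon))}$ bidders for small fixed $\epsilon$ (Theorem 2). So no bound polynomial in $m$ and $1/\epsilon$ is possible.

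**Combinatorial bidders.** For richer valuations, even unlimited rounds do not give a polynomial bound. The fraction $\alpha$ cannot be reached with $2^{o(m^{1/3})}$ gross substitutes bidders, or with $2^{m/5}$ general bidders (Theorem 4). In the general case $2^{O(m\log m)}$ bidders suffice. For single-minded bidders, two rounds and polynomially many bidders suffice (Theorem 5).

The main construction starts from an easy market, in which each value level wants its own product and the seller need only learn which product goes with which level. We then replace each product by a block of items, half of which are decoys. A seller who knows the decoys can use the block as if it were the product. To a seller who does not, wanting the product and not wanting it look almost exactly alike. Purchases may reveal the decoys, but only in time for the next round. We therefore nest the construction, so that each round removes at most one layer.

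**The form of the lower bounds:** The bounds are information-theoretic. The mechanism may price bundles arbitrarily and may give each bidder a different menu, while the benchmark uses a single vector of item prices. We exclude menus of lotteries, since a choice among lotteries can encode a full bid. The hard instances have values that are correlated across items.

**Related work:** Learning a single price from accept/reject decisions is well understood [11, 13]. For a unit-demand buyer with *independent* item values, Teng and Wang [18] learn near-optimal prices from $\tilde O(m^2/\epsilon^3)$ pricing queries. For correlated unit-demand buyers, Roth, Slivkins, Ullman and Wu [14] optimize *welfare* from a number of purchases polynomial in $m$ and $1/\epsilon$. Theorem 2 shows that no such guarantee holds for profit with correlated values.

The closest work concerns learning random utility models from choices. Exact reconstruction takes exponentially many queries [6]. For constant error, Chierichetti, Giacchini, Kumar, Panconesi and Tomkins [5] show that choices among $\Theta(\sqrt m)$ items at a time are necessary and sufficient. That lower bound concerns the size of the sets shown, so it does not constrain a seller who may offer all the items. Our bounds allow arbitrary offers, and they apply to earning profit, which does not require learning the model. To our knowledge, no superpolynomial bound was known for this task with unit-demand bidders. Our unit-demand upper bound uses the idea of [5] of extrapolating from small sets.

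Several ingredients come from other areas. Lemma 4 is the known dual form of the $\Omega(\sqrt m)$ approximate degree of OR [12, 17], viewed as a secret sharing scheme as in [4]. Selecting one position from each pair follows Sherstov [16], and Lemma 5 is in the spirit of "bounded independence plus noise" [10, 8]. Theorem 2 adapts the parity argument for statistical queries [3, 7]. Section 5 combines Shamir's hide-and-seek argument [15] with the matroids of Balcan and Harvey [2]. Equal-revenue distributions are standard in auction lower bounds [9].

**Structure of this paper:** Section 2 defines the model and Section 3 develops the common tools. Section 4 treats unit-demand bidders and Section 5 treats combinatorial bidders. Section 6 gives the upper bounds, and Section 7 discusses what remains open.

## 2 Definitions

There is a set $J$ of $m$ items in unlimited supply, and a set $S$ of $n$ bidders with no public attributes. Bidder $i$ has a monotone valuation $v_i$ on bundles, with $v_i(\emptyset)=0$ and $1\le v_i(J)\le h$. Throughout, $h\ge2$ and $H=1+\ln h$.

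An *offer* assigns each bundle a price in $[0,\infty]$, with price 0 for the empty bundle. A bidder's *response* is a bundle that maximizes value minus price. Ties go to the higher price, then to the smaller bundle, and then to the lexicographically first bundle.

An *item pricing* $p$ is the offer $p(B)=\sum_{j\in B}p_j$. We write $\mathrm{rev}(p,i)$ for the payment of bidder $i$ under $p$, and $\mathrm{rev}(p,S)$ for the total payment. The benchmark is $\mathrm{OPT}=\sup_p\mathrm{rev}(p,S)$.

**Definition 1** *An* $r$-round mechanism *makes one offer to each bidder. In each of $r$ rounds it selects some of the remaining bidders and an offer for each of them, and then observes their responses. Its choices may depend on its random coins and on responses from earlier rounds. Its* ratio *for a class of valuations is the infimum of $\mathbf E[\text{profit}]/\mathrm{OPT}$ over all sets of $n$ bidders from the class.*

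These mechanisms are incentive compatible, because no bidder can influence its own offer. Taking $r=n$ gives unlimited adaptivity.

### 2.1 Examples

**Valuations.** A *unit-demand* bidder values a bundle at the value of its best item. A *single-minded* bidder has one value for all supersets of a desired bundle, and value 0 otherwise. Positive multiples of matroid rank functions are *gross substitutes* valuations (see [2]).

**The random price.** Draw $q$ with an atom of mass $1/H$ at 1 and density $1/(Hq)$ on $(1,h]$. Offer the bundle $J$ at price $q$. For unit-demand bidders one can instead price every item at $q$. The expected payment of bidder $i$ is $1/H+(v_i(J)-1)/H=v_i(J)/H$. So this one-round mechanism has ratio at least $1/H$ for every $n$.

## 3 Generic Tools

### 3.1 The Basic Analysis

Fix $0<\epsilon\le1/10$ and let $L=1+\lceil(\ln h)/\epsilon\rceil$. For $\ell=0,\dots,L-1$ let $u_\ell=h^{\ell/(L-1)}$. A *random level* is an index $\ell$ with $\Pr[\ell\ge k]=1/u_k$ for each $k$. Since $1-e^{-a}\ge a(1-a)$ for $a\geq0$,

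$$\mathbf E[u_\ell]=1+(L-1)\left(1-h^{-1/(L-1)}\right)\ge(1-\epsilon)H. \tag{1}$$

A seller who cannot relate a bidder's tastes to its level collects much less than this.

**Lemma 1** *Consider a bidder with valuation $u_\ell\psi$, where $\psi$ takes values in $[0,1]$ and $\psi(\emptyset)=0$. If the random level $\ell$ is independent of the pair consisting of $\psi$ and the offer, then the expected payment is at most 1.*

*Proof:* Fix $\psi$ and the offer. Let $\pi_k$ be the price and $x_k$ the $\psi$-value of the bundle chosen at level $k$, and put $\pi_{-1}=x_{-1}=0$. Level $k$ weakly prefers its own bundle to that of level $k-1$, so $\pi_k-\pi_{k-1}\le u_k(x_k-x_{k-1})$. Hence the expected payment is $\sum_k(\pi_k-\pi_{k-1})/u_k\le x_{L-1}\le1$. ■

Each of our lower bounds draws a random *secret* and then, given the secret, $n$ i.i.d. bidders. Since $(1+\epsilon)/(1-\epsilon)^2\le1+4\epsilon$, averaging over this draw shows that

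$$\mathbf E[\text{profit}]\le(1+\epsilon)n\ \text{ and }\ \mathbf E[\mathrm{OPT}]\ge(1-\epsilon)^2Hn\quad\Longrightarrow\quad\text{ratio}\le\frac{1+4\epsilon}{H}. \tag{2}$$

We number the bidders in the order they are approached. To bound the profit we compare the real run with a *simulated run*. In a simulated run, each response is drawn from a substitute distribution that may depend on the secret, the offer and the round.

**Lemma 2** *Let $\tau_i$ be the total variation distance between the real and substitute responses to the $i$-th offer of the simulated run, given the secret. The two runs can be coupled, with the same secret and coins, so that they differ with probability at most $\sum_i\mathbf E[\tau_i]$.*

*Proof:* While the runs agree, they make the same next offer, and we couple the two responses optimally. The first disagreement then occurs at bidder $i$ with probability at most $\mathbf E[\tau_i]$. ■

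**Corollary 1** *Let $D_0$ be a distribution on valuations under which every offer earns at most 1 in expectation. Suppose that for every offer, the distance between the real response and the response under $D_0$ is at most $\tau$ on average over the secret. Then every mechanism, with any number of rounds, has expected profit at most $n(1+hn\tau)$.*

*Proof:* Simulate using $D_0$. The simulated run is independent of the secret, so $\mathbf E[\tau_i]\le\tau$. It earns at most $n$ in expectation. The real run differs from it with probability at most $n\tau$ and never earns more than $hn$. ■

Our unit-demand instances use *simple* bidders. A simple bidder has a value $u\ge1$ and a set $X$ of *wanted* items. It values a bundle at $u$ if the bundle meets $X$, and at 0 otherwise.

**Lemma 3** *For every offer there is an order on the items such that the response of a simple bidder is determined by $u$ and the first wanted item, if there is one.*

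*Proof:* Sort all bundles by increasing price, then by size, then lexicographically. The bidder takes the first bundle that meets $X$ if its price is at most $u$, and otherwise takes nothing. Order the items by their first appearance in this list. ■

### 3.2 Hiding a Bit

We next encode a bit as the OR of a string, in such a way that a few positions of the string reveal nothing.

**Lemma 4** *Let $A,d$ be positive integers and let $K=Ad^2$. There are distributions $\mu_0,\mu_1$ on $\{0,1\}^K$ that agree on every set of at most $d$ coordinates, such that a sample from $\mu_1$ is always nonzero and a sample from $\mu_0$ is nonzero with probability at most $4/A$.*

*Proof:* By Lagrange interpolation, $f(1)=\sum_{k=0}^d\lambda_kf(Ak^2)$ for every polynomial $f$ of degree at most $d$. Here $\lambda_0=\prod_{j=1}^d(1-1/(Aj^2))\ge0$, and for $k\ge1$,

$$|\lambda_k|\le\frac1{Ak^2}\prod_{\substack{1\le j\le d\\ j\ne k}}\frac{j^2}{|j^2-k^2|}=\frac1{Ak^2}\cdot\frac{2\,(d!)^2}{(d-k)!\,(d+k)!}\le\frac2{Ak^2}.$$

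Thus $\sum_{k\ge1}|\lambda_k|\le4/A$. Move the terms with negative coefficients to the left side of the identity. Each side now integrates $f$ against a nonnegative measure on $\{0,\dots,K\}$. Taking $f=1$ shows that the two measures have the same mass, which is at least 1. Normalize them to distributions $\nu_1$ (left) and $\nu_0$ (right). Then $\nu_1$ has no mass at 0, and $\nu_0$ has mass at most $4/A$ outside 0.

To sample $\mu_b$, draw $s$ from $\nu_b$ and take a uniformly random string with $s$ ones. Given $s$, the probability of any pattern on at most $d$ coordinates is a polynomial in $s$ of degree at most $d$. So the pattern is equally likely under $\mu_0$ and $\mu_1$. ■

This encoding alone hides nothing from the seller, who can read the OR by offering all $K$ items. We therefore add decoys.

**Definition 2** *A* key *is a string $z\in\{0,1\}^K$. Among the $2K$ positions in $[K]\times\{0,1\}$, the positions $(k,z_k)$ are* true *and the others are* decoys. *The random string $\mathrm{Enc}_z(b)$ has a sample from $\mu_b$ in the true positions and independent fair coins in the decoy positions.*

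The next lemma applies to product tests that involve any number of positions.

**Lemma 5** *Let $F(x)=\prod_c\phi_c(x_c)$, where $c$ ranges over the $2K$ positions and $\phi_c:\{0,1\}\to[0,1]$. For a uniformly random key $z$,*

$$\mathbf E_z\Big|\,\mathbf E\,F(\mathrm{Enc}_z(1))-\mathbf E\,F(\mathrm{Enc}_z(0))\,\Big|\le2^{-d}.$$

*Proof:* Write $\phi_c(x)=\alpha_c+\beta_c(-1)^x$, so that $|\alpha_c|+|\beta_c|=\max\phi_c\le1$. Expanding the product gives $F=\sum_Ia_I\chi_I$ with $\sum_I|a_I|\le1$, where $\chi_I(x)=\prod_{c\in I}(-1)^{x_c}$.

If $I$ contains a decoy, then $\chi_I$ has mean 0 under both encodings. If $I$ consists of at most $d$ true positions, the two means agree by Lemma 4. So the means can differ only when $|I|>d$ and every position of $I$ is true. For a fixed $I$ this has probability at most $2^{-d-1}$, and the difference is then at most 2. Summing over $I$ proves the bound. ■

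## 4 Unit-Demand Bidders

### 4.1 The Nested Construction

Fix $r\ge2$ and $d\ge1$. Put

$$t=r-1,\qquad Q=\lceil4Lt/\epsilon\rceil,\qquad W=Qd^2,\qquad K_j=W^{2^{t-j}}\quad(1\le j\le t).$$

Take $L$ trees of height $t$, indexed by $\mathbb Z_L$. Every node of height $j$ has $2K_j$ children, indexed by $[K_j]\times\{0,1\}$. The leaves have height 0 and are the items. There are $L2^tW^{2^t-1}$ leaves, and we assume this is at most $m$. Nobody wants the remaining items.

The secret consists of a shift $\sigma\in\mathbb Z_L$ and keys $z_j\in\{0,1\}^{K_j}$ for $1\le j\le t$, all uniform and independent. A simple bidder is generated as follows.

1. Draw a random level $\ell$. The bidder's value is $u_\ell$.
2. Give bit 1 to the root of tree $\ell+\sigma$, and bit 0 to the other roots.
3. For $j=t,\dots,1$, and independently for each node of height $j$, give its children the bits $\mathrm{Enc}_{z_j}(b)$, where $b$ is the node's bit. Here Lemma 4 is used with $A_j=K_j/d^2$.
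4. The bidder wants the leaves with bit 1.

We first check that item prices can extract almost all of the value.

**Lemma 6** $\mathbf E[\mathrm{OPT}]\ge(1-\epsilon)^2Hn$.

*Proof:* Call a node *true* if its path from the root uses only true positions. For each $k$, price the true leaves of tree $k+\sigma$ at $u_k$. Price all other items at $\infty$.

A true node with bit 1 always has a true child with bit 1. So a bidder of level $\ell$ wants some item priced at $u_\ell$. It can want a true leaf of another tree only if some true node with bit 0 has a true child with bit 1. At height $j$ there are $LW^{2^{t-j}-1}$ true nodes, while $A_j=QW^{2^{t-j}-1}$. By Lemma 4 and the union bound, this event has probability at most $4Lt/Q\le\epsilon$, whatever the level. Outside this event the bidder pays $u_\ell$. Now apply (1). ■

A *dummy of height $j$* is generated by drawing a random level, giving bit 0 to all nodes of height $j$, and continuing step 3 downward from there. Its distribution depends only on $z_1,\dots,z_j$. An offer chosen without knowledge of $z_j$ can hardly distinguish a real bidder from this dummy.

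**Lemma 7** *Fix $j$, an offer, and all of the secret except $z_j$. On average over $z_j$, the total variation distance between the responses of a real bidder and of a dummy of height $j$ is at most $m^22^{-d}$.*

*Proof:* Condition on the level, which has the same distribution in both cases. By Lemma 3, it suffices to compare the probabilities of the $m+1$ events "item $e$ is the first wanted item" and "no item is wanted". Fix one such event. Unless it is impossible, its indicator is a product over the leaves, with each factor equal to $1$, $x$ or $1-x$, where $x$ is the leaf's bit.

For a node $c$ of height $j-1$, let $\phi_c(b)\in[0,1]$ be the expected product of the factors in the subtree of $c$, given that $c$ has bit $b$. This function depends on $z_1,\dots,z_{j-1}$ but not on $z_j$. For a node $w$ of height $j$, let

$$\Phi_w(b)=\mathbf E\prod_{c\text{ child of }w}\phi_c\big(\mathrm{Enc}_{z_j}(b)_c\big).$$

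Given the bits $b_w$ at height $j$, the event has probability $\prod_w\Phi_w(b_w)$. For the dummy it has probability $\prod_w\Phi_w(0)$. All factors lie in $[0,1]$. So, whatever the bits $b_w$ are, the two products differ by at most $\sum_w|\Phi_w(1)-\Phi_w(0)|$. By Lemma 5 this sum has expectation at most $m2^{-d}$ over $z_j$. The expected distance is therefore at most $\frac12(m+1)m2^{-d}\le m^22^{-d}$. ■

### 4.2 A Bounded Number of Rounds

We can now prove the main result.

**Theorem 1** *Let $r\ge2$, $0<\epsilon\le1/10$, $L=1+\lceil(\ln h)/\epsilon\rceil$, and*

$$d=\left\lfloor\frac{\sqrt\epsilon}{4L\sqrt r}\;m^{1/(2^r-2)}\right\rfloor.$$

*If $1\le n\le\epsilon2^d/(hm^2)$, then every $r$-round mechanism for $n$ unit-demand bidders has ratio at most $(1+4\epsilon)/H$.*

*Proof:* The assumption on $n$ forces $d\ge1$. Since $Q\le8Lr/\epsilon$, we have $2LW\le16L^2rd^2/\epsilon\le m^{1/(2^t-1)}$. The number of leaves is thus at most $(2LW)^{2^t-1}\le m$, so the construction fits.

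Consider the simulated run in which dummies of height $j$ answer the offers of round $j$, for $j=1,\dots,t$. Real bidders answer in round $r$, and their responses affect no offers.

In this run, the bidders and offers selected for round $j$ are determined by the mechanism's coins and by the responses of dummies of height less than $j$. So $z_j$ remains uniform after conditioning on these selections and on the rest of the secret. Lemma 7 then gives $\mathbf E[\tau_i]\le m^22^{-d}$ for every $i$. By Lemma 2, the real and simulated runs differ with probability at most $nm^22^{-d}\le\epsilon/h$.

Write $z=(z_1,\dots,z_t)$. Let $R(\sigma,z,o)\in[0,h]$ be the expected payment of a fresh real bidder facing the offer $o$. Let $o_i$ and $o_i'$ be the $i$-th offers of the real and simulated runs. Given the secret, each real bidder is independent of its own offer. Therefore

$$\mathbf E[\text{profit}]=\sum_i\mathbf E\,R(\sigma,z,o_i)\le\sum_i\mathbf E\,R(\sigma,z,o_i')+\epsilon n.$$

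No dummy depends on $\sigma$, so $\sigma$ is independent of $(z,o_i')$. For a fresh bidder of level $\ell$, the index $\ell+\sigma$ is then uniform and independent of $(\ell,z,o_i')$. The wanted set is generated from this index, the keys and fresh coins. Hence $\ell$ is independent of the pair consisting of the wanted set and $o_i'$, and Lemma 1 gives $\mathbf E\,R(\sigma,z,o_i')\le1$.

The expected profit is thus at most $(1+\epsilon)n$. Lemma 6 and (2) complete the proof. ■

**Corollary 2** *Fix $h$ and $\alpha>1/H$, and consider $r$-round mechanisms with ratio at least $\alpha$ for unit-demand bidders, as $m\to\infty$.*

1. *If $r\ge2$ is fixed, then $n\ge2^{\Omega(m^{1/(2^r-2)})}$. In particular, two rounds require $n\ge2^{\Omega(\sqrt m)}$.*
2. *If $n$ is polynomial in $m$, then $r\ge(1-o(1))\log_2\log_2m$.*

*Proof:* Choose $\epsilon$ with $(1+4\epsilon)/H<\alpha$. Part 1 is then immediate from Theorem 1. For part 2, suppose $r\le(1-\delta)\log_2\log_2m$ for a fixed $\delta>0$. Then $m^{1/(2^r-2)}\ge2^{(\log_2m)^\delta}$, so $d/\log m\to\infty$ and Theorem 1 applies to every polynomial $n$. ■

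### 4.3 An Unlimited Number of Rounds

A different construction applies to any number of rounds, but gives a smaller gap in profit.

**Theorem 2** *Let $k=\lfloor m/2\rfloor$ and $1\le s\le k$. If $n\le2^{-s-2}\sqrt{\binom ks/m}$, then every mechanism for $n$ unit-demand bidders has ratio at most $1-2^{-s-2}$. This holds for any number of rounds, even when all item values lie in $\{0,1,2\}$.*

*Proof:* Use the items $[k]\times\{0,1\}$. A simple bidder draws a uniform $a\in\{0,1\}^k$ and wants the items $(j,a_j)$ for $j\in[k]$. The secret is a uniform $s$-element set $I\subseteq[k]$. The bidder's value $u$ is 2 if $\chi_I(a)=1$, and 1 otherwise.

Price the items $(j,1)$ with $j\in I$ at 1, and all other items at 2. A bidder whose string vanishes on $I$ pays 2, and every other bidder pays 1. So $\mathbf E[\mathrm{OPT}]\ge(1+2^{-s})n$.

Under $D_0$, let $u\in\{1,2\}$ be uniform and independent of $a$. Every offer earns at most 1 under $D_0$, by the argument of Lemma 1 with the two levels 1 and 2. The real distribution $D_I$ has density $1+(-1)^u\chi_I(a)$ with respect to $D_0$, and the functions $(-1)^u\chi_I(a)$ are orthonormal under $D_0$. By Bessel's inequality, every event $C$ satisfies

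$$\sum_I\big(D_I(C)-D_0(C)\big)^2\le D_0(C).$$

Fix an offer. By Lemma 3, the response is constant on each part of a partition into at most $2m$ events $C$. Applying the Cauchy–Schwarz inequality twice bounds the average distance between the responses by

$$\frac12\sum_C\sqrt{D_0(C)\Big/\tbinom ks}\le\sqrt{m\Big/\tbinom ks}.$$

Corollary 1, with 2 as the bound on values, shows that the expected profit is at most $(1+2^{-s-1})n$. Finally, $(1+2^{-s-1})/(1+2^{-s})\le1-2^{-s-2}$. ■

For small fixed $\epsilon$, take $s=\lfloor\log_2(1/\epsilon)\rfloor-3$. Then ratio $1-\epsilon$ requires $\Omega(m^{(s-1)/2})=m^{\Omega(\log(1/\epsilon))}$ bidders.

## 5 Combinatorial Bidders

A combinatorial valuation can store a very large table, of which one purchase reveals at most $m$ bits. We hide the bidder's level in one entry of this table.

Let $\Sigma$ be a finite set. Suppose that each function $f:\Sigma\to\mathbb Z_L$ comes with a monotone set function $\psi_f$ satisfying $\psi_f(\emptyset)=0$ and $\psi_f(J)=1$. The secret is a uniform $\sigma\in\Sigma$. A bidder draws a random level $\ell$, and then a uniform $f$ subject to $f(\sigma)=\ell$. Its valuation is $u_\ell\psi_f$.

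**Lemma 8** *If $|\Sigma|\ge Lm(hn/\epsilon)^2$, then every mechanism, with any number of rounds, has expected profit at most $(1+\epsilon)n$.*

*Proof:* Under $D_0$, let $f$ be uniform and independent of $\ell$. By Lemma 1, every offer earns at most 1 under $D_0$.

Fix an offer and a level $\ell$, and let $Y$ be the response when $f$ is uniform. It takes at most $2^m$ values. Since the entries of $f$ are independent, the mutual informations (in nats) satisfy

$$\sum_{\sigma\in\Sigma}I(f(\sigma);Y)\le I(f;Y)\le m.$$

The event $f(\sigma)=\ell$ has probability $1/L$. So the relative entropy between the law of $Y$ given this event and the unconditional law of $Y$ is at most $L\cdot I(f(\sigma);Y)$. By Pinsker's inequality and concavity, the total variation distance is at most $\tau=\sqrt{Lm/|\Sigma|}$ on average over $\sigma$. The same bound holds after averaging over $\ell$. Since $hn\tau\le\epsilon$, Corollary 1 gives the claim. ■

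For gross substitutes we use the following result.

**Theorem 3 (Balcan and Harvey [2])** *Let $N\ge8$ with $N=2^{o(R)}$, and let $R$ be sufficiently large. On a ground set of size $R^3$ there is a family $\Sigma$ of $N$ sets, each of size $R$, with the following property. For every $\mathcal B\subseteq\Sigma$ there is a matroid in which each set of $\mathcal B$ has rank at most $8\log_2N$ and each set of $\Sigma\setminus\mathcal B$ has rank $R$.*

**Theorem 4** *Fix $h$ and $0<\epsilon\le1/10$. For sufficiently large $m$, every mechanism, with any number of rounds, has ratio at most $(1+4\epsilon)/H$ in each of the following cases:*

1. *general valuations and $n\le2^{m/5}$;*
2. *gross substitutes valuations and $n=2^{o(m^{1/3})}$.*

*Proof:* By (1) and (2), it suffices to satisfy the hypothesis of Lemma 8 and to find item prices under which a bidder of level $\ell$ pays at least $(1-\epsilon)u_\ell$.

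For part 1, let $k=\lfloor(m-L)/2\rfloor$ and $\Sigma=\{0,1\}^k$. For large $m$ this is large enough for Lemma 8. Use *address* items $[k]\times\{0,1\}$, and one *tag* item for each $b\in\mathbb Z_L$. Let $\psi_f(B)=1$ if, for some $a\in\Sigma$, the bundle $B$ contains all the items $(j,a_j)$ and the tag $f(a)$. Otherwise let $\psi_f(B)=0$. Price the items $(j,\sigma_j)$ at 0, each tag $b$ at $u_b$, and everything else at $\infty$. A bidder of level $\ell$ has $f(\sigma)=\ell$ and pays $u_\ell$.

For part 2, let $R=\lfloor(m/L)^{1/3}\rfloor$, and let $N$ be the least power of 2 that is at least $Lm(hn/\epsilon)^2$. Then $N=2^{o(R)}$. Take $\Sigma$ from Theorem 3, and use $L$ disjoint copies of its ground set as items. Given $f$, place on copy $b$ the matroid for $\mathcal B=\{A\in\Sigma:f(A)\ne b\}$. Form the direct sum of these matroids and truncate it to rank $R$. Let $\psi_f$ be the resulting rank function divided by $R$. The valuations $u_\ell\psi_f$ are gross substitutes.

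In copy $b$, price the items of $\sigma$ at $u_b/R$. Price all other items at $\infty$. Since prices are positive, a bidder of level $\ell$ buys an independent set. If that set had fewer than $R$ items, the bidder could add an item of $\sigma$ from copy $\ell$, where $\sigma$ is independent. This would keep its utility unchanged and raise its payment. So, by the tie-breaking rule, it buys $R$ items. At most $8L\log_2N\le\epsilon R$ of them come from copies other than $\ell$, and hence it pays at least $(1-\epsilon)u_\ell$. ■

## 6 Upper Bounds

The mechanisms in this section have two rounds and use only item prices. They follow the plan of [1, Appendix C], with estimators suited to each class of valuations. We make no claim about their running time.

### 6.1 From Estimators to Mechanisms

Fix $\gamma\in(0,1/2)$. Let $\xi=\gamma^2$ for unit-demand bidders, and $\xi=\gamma^2/m$ otherwise. Define

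$$\Gamma=\{\xi,2\xi,\dots,\lceil h/\xi\rceil\xi\}\cup\{\infty\},\qquad\mathcal P=\Gamma^m.$$

The next lemma is an additive form of Nisan's discounting argument [1, Theorem 12].

**Lemma 9** $\max_{p\in\mathcal P}\mathrm{rev}(p,S)\ge(1-\gamma)\mathrm{OPT}-\gamma n$.

*Proof:* Take any item pricing $p^*$, and replace its prices above $h$ by $\infty$. Let $p_j=\infty$ if $p_j^*=\infty$, and otherwise let $p_j$ be the least point of $\Gamma$ that exceeds $(1-\gamma)p_j^*$. Suppose a bidder buys $B^*$ under $p^*$ and $B$ under $p$. In the unit-demand case both bundles have at most one item. Adding the two preference inequalities gives the middle step of

$$\gamma p^*(B)\ge p^*(B)-p(B)\ge p^*(B^*)-p(B^*)\ge\gamma p^*(B^*)-\gamma^2.$$

So $p(B)\ge(1-\gamma)p^*(B)\ge(1-\gamma)p^*(B^*)-\gamma$. Now sum over the bidders. ■

An *estimator of range $M$* consists of a random item pricing together with a statistic $Z_p\in[-M,M]$ for each $p\in\mathcal P$. The statistic is computed from the seller's random choices and the bidder's response. We require $M\ge h$, and $|\mathbf E[Z_p]-\mathrm{rev}(p,i)|\le\gamma$ for every $p$ and every bidder $i$ in the class.

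**Lemma 10** *Given an estimator of range $M$, if $n\ge2M^2\gamma^{-4}\ln(4|\mathcal P|/\gamma)$, then some two-round mechanism has expected profit at least $(1-3\gamma)\mathrm{OPT}-6\gamma n$.*

*Proof:* Place each bidder independently in $S_1$ with probability $\gamma$, and otherwise in $S_2$. Run the estimator independently on each bidder of $S_1$. Offer to $S_2$ the pricing $\hat p$ that maximizes $\sum_{S_1}Z_p$.

By Hoeffding's inequality and the union bound, with probability at least $1-\gamma$ the following hold for all $p\in\mathcal P$:

- $\gamma^{-1}\sum_{S_1}Z_p$ is within $\gamma n$ of its mean, and so within $2\gamma n$ of $\mathrm{rev}(p,S)$;
- $\mathrm{rev}(p,S_2)\ge(1-\gamma)\mathrm{rev}(p,S)-\gamma n$.

In that case $\mathrm{rev}(\hat p,S_2)\ge(1-\gamma)\max_{p\in\mathcal P}\mathrm{rev}(p,S)-5\gamma n$. Taking expectations and applying Lemma 9 gives the result. ■

### 6.2 The Estimators

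**Theorem 5** *For $0<\epsilon\le1/2$, there is a two-round mechanism with ratio at least $1-\epsilon$ whenever $n$ exceeds:*

1. *$\exp\big(O(\sqrt m\,\log^2(h/\epsilon))\big)$, for unit-demand bidders;*
2. *a fixed polynomial in $m$, $h$ and $1/\epsilon$, for single-minded bidders;*
3. *$(mh/\epsilon)^{O(m)}$, for general bidders.*

*Proof:* For unit-demand bidders, pricing every item at 1 shows that $\mathrm{OPT}\ge n$, and we take $\gamma=\epsilon/9$. In the other cases, pricing every item at $1/(2m)$ shows that $\mathrm{OPT}\ge n/(2m)$, and we take $\gamma=\epsilon/(15m)$. By Lemma 10, it remains to give the estimators.

For part 1, let $P(x)=\sum_{s=1}^Dc_sx^s$ be the polynomial of Lemma 11 (Appendix A) with $\eta=\gamma/h$. Choose $s\in\{1,\dots,D\}$ and $q\in\mathcal P$ uniformly. Draw $s$ items uniformly with replacement, and let $I$ be the set of items drawn. Offer the items of $I$ at the prices $q$, and the rest at $\infty$. Define

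$$Z_p=D\,c_s\,|\Gamma|^{|I|}\cdot\mathbf 1[\,q\text{ agrees with }p\text{ on }I\,]\cdot(\text{the payment}).$$

Fix a bidder and $p$, and rank the items by the bidder's preference under $p$. Let $y_k$ be the price of the $k$-th item if it gives nonnegative utility, and 0 otherwise. Thus $y_1=\mathrm{rev}(p,i)$ and $0\le y_k\le h$. Given $s$, the best item of $I$ has rank $k$ with probability $(1-\frac{k-1}m)^s-(1-\frac km)^s$. Hence

$$\mathbf E[Z_p]=\sum_{k=1}^my_k\left[P\left(1-\tfrac{k-1}m\right)-P\left(1-\tfrac km\right)\right].$$

The bracketed weights are nonnegative and sum to 1, and the first is at least $1-\eta$. So the bias is at most $\eta h=\gamma$. The range is at most $3Dh(6|\Gamma|)^D$. Since $D=O(\sqrt m\log(h/\epsilon))$ and $|\Gamma|=O(h/\epsilon^2)$, the stated bound follows.

For part 2, choose $s\in[m]$ and a finite $y\in\Gamma$ uniformly, and price every item at $y/s$. If the bidder buys a bundle $B$ with $|B|=s$ and $p(B)=y$, set $Z_p=m(|\Gamma|-1)y$. Otherwise set $Z_p=0$. If the bidder can afford its desired bundle under $p$, exactly one pair $(s,y)$ contributes. If it cannot, none does. So $Z_p$ is unbiased, with range at most $m|\Gamma|h$.

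For part 3, offer a uniform $q\in\mathcal P$. Let $Z_p$ be $|\mathcal P|$ times the payment if $q=p$, and 0 otherwise. This is unbiased, with range $h|\mathcal P|$. ■

Together with Corollary 2, this settles the two-round case.

**Corollary 3** *Fix $h\ge2$ and $\alpha\in(1/H,1)$. The least number of unit-demand bidders for which some two-round mechanism has ratio at least $\alpha$ is $2^{\Theta(\sqrt m)}$.*

## 7 Conclusions and Discussion

When bidders report their valuations, the size of the comparison class bounds the size of the market needed to compete with it. This remains true for attribute auctions under partial information, but we have shown that it fails for item pricing. With the same comparison class throughout, the two-round market size is polynomial for single-minded bidders, $2^{\Theta(\sqrt m)}$ for unit-demand bidders, and $2^{\tilde\Theta(m)}$ for general bidders.

The main open case is that of unit-demand bidders with unlimited rounds and fixed $h$ and $\epsilon$. Theorem 2 shows that the exponent of a polynomial bound would have to grow with $1/\epsilon$, and Corollary 2 shows that such a bound would need about $\log\log m$ rounds. Neither result rules it out. We also do not claim that the exponent $1/(2^r-2)$ is tight for $r\ge3$, or that $1/3$ is tight for gross substitutes. Finally, our hard instances rely on intricate correlations between items. It would be useful to know which natural restrictions on correlation allow markets of polynomial size.

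## A A Monotone Polynomial

The polynomial used in Theorem 5 comes from the classical Jackson kernel.

**Lemma 11** *For $0<\eta<1$ there is a polynomial $P$ of degree $D\le21\sqrt m\,\lceil\log_2(1/\eta)\rceil$ that is nondecreasing on $[0,1]$ and satisfies $P(0)=0$, $P(1)=1$ and $P(1-1/m)\le\eta$. The absolute values of its coefficients sum to at most $3\cdot6^D$.*

*Proof:* Let $k=\lceil5\sqrt m\rceil$, and let $U$ be the polynomial of degree $k-1$ with $U(\cos\theta)=\sin(k\theta)/\sin\theta$. On $[0,1)$ we have $U(x)^4\le(1-x)^{-2}$, so $\int_0^{1-1/m}U^4\le m$.

For $0\le\theta\le\pi/(2k)$ we have $U(\cos\theta)\ge2k/\pi$. The corresponding interval of $x$ has length at least $1/(2k^2)$. So $\int_0^1U^4\ge8k^2/\pi^4\ge2m$.

Thus $P_0(x)=\int_0^xU^4\big/\int_0^1U^4$ is nondecreasing, has degree at most $21\sqrt m$, and satisfies $P_0(0)=0$, $P_0(1)=1$ and $P_0(1-1/m)\le1/2$. Take $P=P_0^{\lceil\log_2(1/\eta)\rceil}$.

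To bound the coefficients, expand $P(x)=\sum_{j=0}^Db_jT_j(2x-1)$ in Chebyshev polynomials. Since $|P|\le1$ on $[0,1]$, each $|b_j|\le2$. The roots of $T_j(2x-1)$ are positive, so its coefficients alternate in sign, and their absolute values sum to $|T_j(-3)|\le6^j$. The total is at most $2\sum_{j\le D}6^j\le3\cdot6^D$. ■
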